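# Long geodesics on randomly projected random manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods of manifold learning use distances measured along a manifold. Known guarantees for random projections control these distances by controlling every tangent plane. For distortion $\epsilon$, dimension $K$ and volume $V$, they ask for at least of order $(K+\ln V)/\epsilon^2$ projections. We ask how many are needed when only well separated points matter. For the Gaussian random manifolds of Lahiri, Gao and Ganguli, we show that
$$
\frac{K}{\epsilon^{3/2}}+\frac{\ln V+K\ln K}{R\,\epsilon^2}
$$
projections are necessary and sufficient, up to universal constants, to preserve the geodesic distances of all pairs at least $R$ correlation lengths apart. At large separations, a curved manifold therefore needs fewer projections than a flat plane of the same dimension. The first term comes from shortcuts created by the projection. In infinite volume they multiply all long distances by one deterministic factor, and we prove that this factor is positive exactly when there are at least $K$ projections.

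## 1 Introduction

When data lie on a curved manifold, the Euclidean distance between two remote points says little about how they are related. Their geodesic distance, the length of the shortest route along the manifold, can say much more. Isomap (Tenenbaum et al., 2000) builds global coordinates from such distances, and Hegde et al. (2007) proposed running it after a random projection to reduce its cost. It is then natural to ask how many projections these distances require.

The existing answers are local. If a projection nearly preserves every tangent vector, it nearly preserves the length of every curve, and hence every geodesic distance. Bounds of this kind follow from the work of Baraniuk and Wakin (2009), Clarkson (2008) and Verma (2011), and from its refinements by Eftekhari and Wakin (2015), Dirksen (2016) and Iwen et al. (2021b). At best they require $\epsilon^{-2}$ times the sum of the dimension and the logarithm of a covering number. For Euclidean distances, the factor $\epsilon^{-2}$ cannot be avoided in general (Larsen and Nelson, 2017). Lower bounds in terms of volume and reach were given by Iwen et al. (2021a).

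Lahiri, Gao and Ganguli (2016) introduced an ensemble of Gaussian random manifolds on which such bounds can be evaluated. In their Appendix B.2 they observe that the worst distortion of a geodesic equals the worst distortion of a tangent vector, because geodesics can be arbitrarily short. This leaves the long geodesics unexamined, and two new effects act on them. The tangent planes along a long curve point in unrelated directions, so their errors average out. However, the shortest route can also move after the projection, to exploit places where lengths have shrunk. Earlier work on the intrinsic geometry of Gaussian embeddings treats a fixed compact manifold (Krishnan et al., 2015) or the expected length of a given curve (Eklund and Hauberg, 2019), and does not resolve this competition.

Here we resolve it by treating the projected manifold as a model of first-passage percolation. With $M$ projections, we show that the worst distortion among pairs at least $R$ correlation lengths apart is of order
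$$
\Big(\frac KM\Big)^{2/3}+\sqrt{\frac{\ln V+K\ln K}{MR}} .
$$
The upper and lower bounds have universal constants (Theorem 1). For $R\ge\epsilon^{-1/2}(K^{-1}\ln V+\ln K)$, the required number of projections is thus of order $K\epsilon^{-3/2}$. We also show that long distances survive the projection, up to a deterministic scale factor, if and only if $M\ge K$ (Theorem 2).

The power of $M$ above has a precedent in physics. Kerstein and Ashurst (1992) predicted that a weak random medium of amplitude $a$ speeds up a front by order $a^{4/3}$, and Mayo and Kerstein (2007) derived this law by a reduction to the Burgers equation. Our medium has $a=M^{-1/2}$, so for fixed $K$ and infinite volume the exponent is theirs. Likewise, shape theorems and positivity criteria for random Riemannian metrics are due to LaGatta and Wehr (2010) and Dewan and Gayet (2020). To our knowledge, the dependence on $K$, the optimal bound over all pairs at every volume, and the threshold $M=K$ are new.

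## 2 Approach and background

We describe the manifolds in Section 2.1, the distortion in Section 2.2, and the plan of the argument in Section 2.3. Proofs are collected in the appendices. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### 2.1 The ensemble of random manifolds

Fix $K\ge2$. Let $f^1,f^2,\dots$ be independent centered Gaussian fields on $\mathbb R^K$ with covariance $e^{-|x-y|^2/2}$, and put
$$
\psi_M=M^{-1/2}(f^1,\dots,f^M).
$$
The manifold is $\psi_N(\Omega)\subset\mathbb R^N$, where $\Omega=[0,\Lambda]^K$. This is the ensemble of Lahiri et al. with equal sides, in units where the radius and the correlation lengths are one. Its volume parameter is $V=\Lambda^K$. We write
$$
S=\ln V+\tfrac12K\ln K=K\ln(\Lambda\sqrt K).
$$
We always take $\Lambda$ larger than a universal constant. Then $S\ge K$, and $\Omega$ contains a 1-net with at most $e^{2S}$ points.

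### 2.2 Distortion of geodesic distances

Let $A$ be an $M\times N$ matrix with orthonormal rows, independent of the manifold. We rescale it by $\sqrt{N/M}$, as usual. The law of $\psi_N$ is invariant under rotations of $\mathbb R^N$, so we may assume that $A$ keeps the first $M$ coordinates. The rescaled projection is then $\psi_M$.

A *path* is a Lipschitz curve in $\mathbb R^K$ parametrized by Euclidean arclength, and $|\gamma|$ is its Euclidean length. With $J=D\psi_M$, define
$$
\mathcal L_M(\gamma)=\int|J(\gamma(t))\dot\gamma(t)|\,dt,\qquad d_M(x,y)=\inf_\gamma\mathcal L_M(\gamma),
$$
where the infimum is over paths in $\Omega$ from $x$ to $y$. For $M>2K$ the map $\psi_M$ is almost surely an embedding (see Adler et al., 2018), and $d_M$ is the geodesic distance on its image. For smaller $M$ it is the least projected length of a curve on the original manifold.

The distortion at separation $R$ is
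$$
\Delta_R=\sup\Big\{\Big|\frac{d_M(x,y)}{d_N(x,y)}-1\Big| : x,y\in\Omega,\ |x-y|\ge R\Big\}.
$$
Let $M^*(\epsilon,\delta,R)$ be the least $M$ for which $\mathbb P[\Delta_R>\epsilon]\le\delta$.

### 2.3 Strategy

The following heuristic, whose first half is the balance behind the $4/3$ law, guides the proofs. The projected length of a segment of length $T$ fluctuates by about $\sqrt{T/M}$. Bending the segment sideways by a few correlation lengths adds about $1/T$ to its length. It also offers exponentially many nearly independent routes, of order $e^{K}$, the best of which gains about $\sqrt{KT/M}$. Cost and gain balance at $T=(M/K)^{1/3}$, where the relative gain is $(K/M)^{2/3}$. Separately, the worst of about $e^S$ segments of length $R$ has relative error $\sqrt{S/(MR)}$. We therefore define
$$
\epsilon_*(M)=\Big(\frac KM\Big)^{2/3}+\sqrt{\frac S{MR}} .
$$

The main task is to show that no other path does better. A large manifold contains places where $J$ is nearly singular, so we cannot assume that the projection is accurate everywhere. We must also avoid constants that grow with $K$. Section 3 handles both difficulties. Section 4 constructs the shortcuts, and Section 5 combines the results.

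## 3 Bounding the lengths of short and long paths

We first treat paths confined to a ball of radius about $1/\epsilon$, and then use these as building blocks for arbitrary paths. Closed balls are written $\mathbb B(z,r)$.

### 3.1 Short paths

**Lemma 1.** *Let $0<\epsilon\le1/2$ and $1\le L\le1/\epsilon$, and suppose that*
$$
M\ge CK\Big(\frac1{\epsilon^{3/2}}+\frac{\ln 2L}{L\epsilon^2}\Big).
$$
*With probability at least $1-e^{-cML\epsilon^2}$, every path $\gamma$ in $\mathbb B(0,4L)$ satisfies*
$$
\big|\mathcal L_M(\gamma)-|\gamma|\big|\le\tfrac14(|\gamma|-r)+\tfrac{\epsilon}{16}(r+L), \tag{1}
$$
*where $r$ is the Euclidean distance between its endpoints.*

Thus a detour can recover only a quarter of its excess length, plus an error of relative size $\epsilon$. The proof, in Appendix B, uses chaining over nearly straight paths. The entropy of this class is what produces $K\epsilon^{-3/2}$.

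### 3.2 Long paths

**Lemma 2.** *Let $0<\epsilon\le1/8$, $M\ge CK\epsilon^{-3/2}$ and $\rho\ge1/(2\epsilon)$. With probability at least $1-e^{-M\rho\epsilon^2/4}$, every path in $\mathbb R^K$ that starts in $\mathbb B(0,1)$ and reaches distance $\rho$ from its starting point has*
$$
\mathcal L_M(\gamma)\ge(1-C\epsilon)\rho .
$$

There is no upper limit on $\rho$. In Appendix C we extract from the path a binary tree of separated short pieces, as in the renormalization schemes of percolation theory (see Ráth, 2015). Gaussian isoperimetry then shows that (1) cannot fail badly on many pieces at once.

## 4 Shortcuts on Gaussian random manifolds

We now show that the losses allowed by Section 3 do occur. Lemmas 3 and 4 are proved in Appendix D. A *graph* will mean a path of the form $(s,\xi(s))$, where $\xi$ takes values in $\mathbb R^{K-1}$ and is 1-Lipschitz.

### 4.1 The shortest of many separated paths

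**Lemma 3.** *There is a universal $c_1>0$ with the following property. Let $T\ge1$, and let $\gamma_1,\dots,\gamma_n$ be graphs over $[0,T]$, each made of at most two segments. Suppose that $C\le\ln n\le c_1MT$, and that*
$$
\iint e^{-|\gamma_j(s)-\gamma_k(t)|^2/2}\,ds\,dt\le c_1T\qquad(j\ne k).
$$
*Then*
$$
\mathbb E\min_j\mathcal L_M(\gamma_j)\le\max_j|\gamma_j|-c\sqrt{T\ln n/M}.
$$

Parallel segments will give the volume term in $\epsilon_*$. Bent paths with common endpoints give the other term.

**Lemma 4.** *There is a universal $C_1$ such that, if $M\ge K$, $T_0=C_1(M/K)^{1/3}$ and $T_0\le T\le2T_0$, then some finite family of graphs from $0$ to $Te_1$ satisfies*
$$
\mathbb E\min_\gamma\mathcal L_M(\gamma)\le\big(1-c(K/M)^{2/3}\big)T .
$$

### 4.2 Fewer projections than dimensions

**Lemma 5.** *If $M<K$, then $d_M(x,y)=0$ for some $x,y$ on opposite faces of $\Omega$.*

*Proof.* Besicovitch's inequality states that the volume of a Riemannian metric on a cube is at least the product of the $K$ distances between opposite faces (Burago et al., 2001, §5.6). Apply it to $J^{\mathsf T}J+\eta I$, whose distances are at least $d_M$. As $\eta\to0$ the volume tends to zero, since $J$ has rank less than $K$. So two opposite faces are at $d_M$-distance zero, and this distance is attained by compactness. ∎

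## 5 Assembling the bounds

### 5.1 All well separated pairs

Let $1\le R\le\Lambda$. The preceding lemmas give two comparisons with the flat metric, proved in Appendix E.

**Proposition 6.** *If $C\epsilon_*(M)\le\epsilon\le1$, then with probability at least $1-e^{-cMR\epsilon^2}$, all pairs with $|x-y|\ge R$ satisfy*
$$
\big|d_M(x,y)-|x-y|\big|\le\epsilon|x-y| .
$$

**Proposition 7.** *For every $M\ge1$, with probability at least $9/10$, some pair with $|x-y|\ge R$ satisfies*
$$
d_M(x,y)\le\big(1-c\min\{1,\epsilon_*(M)\}\big)|x-y| .
$$
*If $\epsilon_*(M)\le c$, the probability is at least $1-e^{-cS}$.*

These yield our main result.

**Theorem 1.** *Let $K\ge2$, $\Lambda\ge C$, $1\le R\le\Lambda$ and $M\le N$.*

*(a) If $C\epsilon_*(M)\le\epsilon\le1$, then $\mathbb P[\Delta_R>\epsilon]\le e^{-cMR\epsilon^2}$.*

*(b) If $\epsilon_*(M)\le c$ and $N\ge CM$, then $\mathbb P[\Delta_R<c\,\epsilon_*(M)]\le e^{-cS}$.*

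*(c) Let $0<\epsilon\le c$ and $e^{-S}\le\delta\le1/2$, and put*
$$
M_0=\frac K{\epsilon^{3/2}}+\frac{S}{R\epsilon^2}.
$$
*If $N\ge CM_0$, then $cM_0\le M^*(\epsilon,\delta,R)\le CM_0$.*

*Proof.* We have $\epsilon_*(N)\le\sqrt{M/N}\,\epsilon_*(M)$. Part (a) follows by applying Proposition 6 to both $d_M$ and $d_N$, with $\epsilon/3$ in place of $\epsilon$.

For (b), apply Proposition 7 to $d_M$, and Proposition 6 to $d_N$ with accuracy $C\epsilon_*(N)$. When $N/M$ is large, this accuracy is less than half the shortening of $d_M$.

The upper bound in (c) follows from (a). If $M\le cM_0$, Proposition 7 gives a pair with $d_M\le(1-3\epsilon)|x-y|$, with probability at least $9/10$. Proposition 6 gives $d_N\ge(1-\epsilon)|x-y|$ for all pairs, also with probability at least $9/10$. Hence $\mathbb P[\Delta_R>\epsilon]\ge4/5$. ∎

### 5.2 Infinite volume

For fixed $M$ and growing $\Lambda$, the shortening becomes deterministic. The following is proved in Appendix F.

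**Theorem 2.** *For each $K\ge2$ and $M\ge1$ there is a number $\mu_{M,K}\in[0,1]$ such that*
$$
\frac1\Lambda\sup_{x,y\in\Omega}\big|d_M(x,y)-\mu_{M,K}|x-y|\big|\to0\quad\text{in probability as }\Lambda\to\infty. \tag{2}
$$
*It is positive if and only if $M\ge K$, and in that case*
$$
c\,(K/M)^{2/3}\le1-\mu_{M,K}\le C\,(K/M)^{2/3}. \tag{3}
$$

Suppose that $N\ge M\ge K$ are fixed. By (2), the ratio $d_M/d_N$ converges to $\mu_{M,K}/\mu_{N,K}$, uniformly over pairs separated by any fixed fraction of $\Lambda$. So $K$ projections recover all macroscopic distances after one deterministic rescaling. By Lemma 5, no rescaling can achieve this with $K-1$.

## 6 Discussion

### 6.1 The scope of the bounds

Theorem 1 determines $M^*$ up to universal factors, which we have not tried to make small. It uses the standard normalization $\sqrt{N/M}$. Theorem 2 shows that the term $K\epsilon^{-3/2}$ is a systematic bias of that normalization, which can be calibrated away at macroscopic separations. We have not determined the leading constant in (3), or the optimal error after calibration at intermediate separations.

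The bias comes from the change of route. A fixed path has expected projected length $(1-O(1/M))|\gamma|$, a much smaller effect than (3) when $M\gg K$.

### 6.2 Complexity depends on scale

Lahiri et al. proposed the number of required projections as a measure of a manifold's complexity. For chords, their bound makes a curved manifold more complex than a flat one, through the term $\ln V$. For long geodesics the order is reversed. A flat $K$-plane is distorted by order $\sqrt{K/M}$ at every separation, because the same tangent error is repeated along an entire segment. It therefore needs order $K\epsilon^{-2}$ projections. On a Gaussian random manifold the errors change along the path, and $K\epsilon^{-3/2}$ projections suffice once $R\ge S/(K\sqrt\epsilon)$.

# Appendices

## A Gaussian preliminaries

Let $\mathcal H$ be the reproducing kernel Hilbert space of the covariance, and let $\Phi(x)\in\mathcal H$ represent evaluation at $x$. Each $f^i$ extends to an isonormal process on $\mathcal H$. For a unit vector $u\in\mathbb R^K$, put $\tau(x,u)=\partial_u\Phi(x)$. With $z=x-y$,
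$$
\langle\tau(x,u),\tau(y,v)\rangle=[u\cdot v-(u\cdot z)(v\cdot z)]e^{-|z|^2/2},\qquad|\langle\tau(x,u),\tau(y,v)\rangle|\le2e^{-|z|^2/4}. \tag{4}
$$
In particular $\tau$ is a unit vector, so $\mathbb E\mathcal L_M(\gamma)\le|\gamma|$. The spectral measure of the covariance is standard Gaussian. Hence the second and third derivatives of $\Phi$ along unit vectors have norm at most $\sqrt{15}$.

Schur's test applied to (4) has two consequences. First, if points $x_j$ satisfy $\sum_ke^{-|x_j-x_k|^2/4}\le b$ for every $j$, then
$$
\sum_j\|Dh(x_j)\|^2\le2b\|h\|_{\mathcal H}^2\qquad(h\in\mathcal H^M). \tag{5}
$$
Here and below, $\|\cdot\|$ denotes the operator norm.

Second, call a path *spread* if $|\gamma(s)-\gamma(t)|\ge|s-t|/2-1$ for all $s,t$. Graphs are spread. For a spread path and any unit vectors $u(t)$, the operator
$$
U:L^2\to\mathcal H,\qquad U\phi=\int\phi(t)\,\tau(\gamma(t),u(t))\,dt,\qquad\text{satisfies }\|U\|\le C. \tag{6}
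$$
Taking $u=\dot\gamma$ and using Cauchy–Schwarz, we see that adding $h\in\mathcal H^M$ to $\psi_M$ changes $\mathcal L_M(\gamma)$ by at most $C\sqrt{|\gamma|}\,\|h\|_{\mathcal H}$.

We use four standard facts (Ledoux, 1996; Gordon, 1988; Vershynin, 2018).

**(G1) Concentration.** If $|F(\psi_M+h)-F(\psi_M)|\le a\|h\|_{\mathcal H}$, then $\ln\mathbb Ee^{s(F-\mathbb EF)}\le s^2a^2/(2M)$ for all real $s$. This applies with $a=C\sqrt T$ to the least projected length in a finite family of spread paths with $|\gamma|\le2T$.

**(G2) Isoperimetry.** If $\mathbb P[\psi_M\in\mathcal A]\ge1/2$, then with probability at least $1-e^{-M\theta^2/2}$ we can write $\psi_M=\psi'+h$ with $\psi'\in\mathcal A$ and $\|h\|_{\mathcal H}\le\theta$.

**(G3) Quadratic forms.** For a self-adjoint trace class operator $B=\sum_jb_j\,v_j\otimes v_j$ with orthonormal $v_j$, put $q(B)=M^{-1}\sum_{i\le M}\sum_jb_j(f^i(v_j)^2-1)$. This is linear in $B$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
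$$
|q(B)|\le C\|B\|_{\rm HS}\big(\sqrt{t/M}+t/M\big).
$$

**(G4) Local bounds.** Fix a unit ball and $t\ge K$. With probability at least $1-3e^{-t}$, for all $x$ in the ball and all unit $u,v$,
$$
\big||J(x)u|-1\big|\le C\sqrt{t/M},\qquad|\partial_u\partial_v\psi_M(x)|\le C\big(1+\sqrt{t/M}\big).
$$
Indeed, the sets $\{\tau(x,u)\}$ and $\{\partial_u\partial_v\Phi(x)\}$ are $C$-Lipschitz images of products of unit balls and spheres. Their Gaussian widths are at most $C\sqrt K$ by Sudakov–Fernique, and Gordon's inequalities and (G1) apply.

## B Short paths

We prove Lemma 1. Fix a small universal $\beta>0$, and put $t_0=\beta^2ML\epsilon^2$. The constant in the hypothesis is chosen after $\beta$, so that $t_0$ exceeds a large multiple of $K\ln2L$.

Cover $\mathbb B(0,4L)$ by $(9L)^K$ unit balls and apply (G4) with $t=2t_0$. Outside an event of probability $3e^{-t_0}$, throughout $\mathbb B(0,4L)$ we have
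$$
\|J^{\mathsf T}J-I\|\le\eta:=C\beta\sqrt\epsilon,
$$
and $W_e(x)=|J(x)e|^2-1$ is $C$-Lipschitz in the point $x$ and the unit vector $e$.

**Nearly straight paths.** Let $\Gamma$ consist of the pairs $(\gamma,e)$ in which $e$ is a unit vector and
$$
\gamma:[0,\ell]\to\mathbb B(0,4L),\qquad\ell\le L,\qquad\int|\dot\gamma-e|^2\le\epsilon L .
$$
Since $\epsilon L\le1$, these paths satisfy $|\gamma(s)-\gamma(t)|\ge|s-t|-\sqrt{|s-t|}$, and so are spread. Let $U$ be the operator (6) with $u=e$, extended by zero to $L^2[0,L]$. Then
$$
X(\gamma,e):=\int W_e(\gamma(t))\,dt=q(UU^*),\qquad\|UU^*\|_{\rm HS}\le C\sqrt L .
$$

**Entropy.** Write $\gamma(t)=\gamma(0)+te+\xi(t)$, and extend $\xi$ by a constant to $[0,L]$. Expand
$$
\xi(t)=\sqrt2\sum_{j\ge1}a_j\sin\big((j-\tfrac12)\pi t/L\big),\qquad a_j\in\mathbb R^K .
$$
Then $L^{-1}\int|\xi|^2=\sum|a_j|^2$, and $\sum j^2|a_j|^2\le\sigma^2$ with $\sigma=L\sqrt\epsilon$.

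This ellipsoid has a $2\rho$-net of logarithmic size at most $CK\sigma/\rho$. For $\sigma\le\rho$, one point suffices. Otherwise discard the coefficients with $j>m=\lceil\sigma/\rho\rceil$, at a cost of at most $\rho$. A volume comparison gives a $\rho$-net of the rest with at most $\prod_{j\le m}(4\sigma/j\rho)^K\le C^{Km}$ points.

For $\rho\le1$, also discretize $\gamma(0)$, $e$ and $\ell$ at precisions $\rho$, $\rho/L$ and $\rho^2$. This divides $\Gamma$ into at most
$$
\exp\big(CK[\ln(2L/\rho)+L\sqrt\epsilon/\rho]\big)
$$
classes. Two members of one class satisfy $|X-X'|\le C\rho L$ on the event above. They also satisfy $\|U-U'\|_{\rm HS}\le C\rho\sqrt L$. By (6), it follows that $\|UU^*-U'U'^*\|_{\rm HS}\le C\rho\sqrt L$.

**Chaining.** Choose a representative of each class at the precisions $\rho=2^{-k}$, $0\le k\le k_1$, where $k_1=\lceil\log_2(1/\beta\epsilon)\rceil$. Apply (G3) to the representatives at level zero, and to the increments between the representatives of a path at levels $k-1$ and $k$, with
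$$
t_k=t_0+CK\big(\ln2L+k+2^kL\sqrt\epsilon\big).
$$
The total failure probability is at most $Ce^{-t_0}$. Otherwise,
$$
\begin{aligned}
\sup_\Gamma|X|&\le C\beta\epsilon L+C\sqrt L\sum_{k=0}^{k_1}2^{-k}\Big(\sqrt{\frac{t_k}M}+\frac{t_k}M\Big)\\
&\le C\beta\epsilon L+CL\epsilon^{1/4}\sqrt{\frac KM}+C(k_1+1)\frac{KL^{3/2}\sqrt\epsilon}{M}\le C\beta\epsilon L .
\end{aligned}
$$
The last step uses $L\le1/\epsilon$, and that $M\epsilon^{3/2}/K$ is large in terms of $\beta$.

Since $|\sqrt{1+s}-1-s/2|\le s^2/2$ for $s\ge-1$, we have
$$
\big||J\dot\gamma|-1-\tfrac12W_e(\gamma)\big|\le\eta|\dot\gamma-e|+\eta^2 .
$$
For $(\gamma,e)\in\Gamma$, the right side integrates to at most $\eta L\sqrt\epsilon+\eta^2L\le C\beta\epsilon L$. Taking $\beta$ small, we obtain $|\mathcal L_M(\gamma)-|\gamma||\le\epsilon L/16$ throughout $\Gamma$.

**Arbitrary paths.** Given any path in the ball, choose a unit vector $e$ such that its displacement is $re$. Then $\int|\dot\gamma-e|^2=2(|\gamma|-r)$. Start a new piece whenever the current piece reaches length $L$, or its share of this integral reaches $\epsilon L$. Each piece, paired with $e$, lies in $\Gamma$. There are at most
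$$
1+\frac{|\gamma|}L+\frac{2(|\gamma|-r)}{\epsilon L}
$$
pieces, and summing their errors gives (1). ∎

## C Long paths

We prove Lemma 2. Write $\rho=2^n(L+2)$, with an integer $n\ge0$ and $1/(2\epsilon)\le L+2<1/\epsilon$. Then $L\ge1/(4\epsilon)\ge2$ and $\epsilon\rho<2^n\le2\epsilon\rho$.

Call a point $z$ *good* if (1) holds for all paths in $\mathbb B(z,4L)$. The hypothesis of Lemma 1 holds, because $\epsilon^{-1}\ln(2/\epsilon)\le C\epsilon^{-3/2}$. So each $z$ is good with probability at least $1-e^{-cM\epsilon}\ge1-\epsilon/2$.

**A tree of crossings.** Put $L_m=2^m(L+2)-m-2$, so that $L_0=L$ and $L_{m+1}=2L_m+m+1$. A *crossing of order $m$* is a path stopped when it first reaches distance $L_m$ from its start.

A crossing of order $m+1$, starting at $z$, contains two crossings of order $m$. The first is its initial part. The second starts at the last time the path is at distance $L_m+m+1$ from $z$. These two children are at least $m+1$ apart.

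Every path in the lemma contains an initial crossing of order $n$. Repeated splitting gives $2^n$ disjoint subpaths $\gamma_v$ of order zero, which we call *leaves*. Round their starting points $z_v$ to nearest points $\hat z_v$ of a fixed maximal 1-separated subset of $\mathbb R^K$. Call $(\hat z_v)_v$ the *skeleton*.

A first child starts where its parent does. The rounded start of a second child of order $m$ lies within $L_{m+1}+2$ of its parent's rounded start. The number of possible skeletons is therefore at most
$$
5^K\prod_{m=0}^{n-1}(2L_{m+1}+5)^{K2^{n-m-1}}\le e^{CK2^n\ln L}\le e^{M\rho\epsilon^2/4}.
$$

**Isoperimetry.** For a fixed skeleton, let $\mathcal A$ be the set of fields for which $\hat z_v$ is good for all but $\epsilon2^n$ indices $v$. Markov's inequality gives $\mathbb P[\psi_M\in\mathcal A]\ge1/2$. Apply (G2) with $\theta=\epsilon\sqrt\rho$, and take a union bound. With probability at least $1-e^{-M\rho\epsilon^2/4}$, every skeleton has a decomposition
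$$
\psi_M=\psi'+h,\qquad\psi'\in\mathcal A,\qquad\|h\|_{\mathcal H}\le\epsilon\sqrt\rho .
$$

**The effect of $h$.** Fix a path and the decomposition for its skeleton. For $1\le k\le\lceil L\rceil$, consider the part of $\gamma_v$ in the shell $k-1\le|x-z_v|\le\min(k,L)$. Let $\theta_{v,k}$ be the maximum of $\|Dh\|$ on this part, attained at $x_{v,k}$.

For a given $v$, there are $2^m$ leaves $v'$ whose last common ancestor with $v$ has order $m+1$. For each of them,
$$
|x_{v,k}-x_{v',k'}|\ge\max\big\{m+1,\ \big||x_{v,k}-z_{v'}|-k'\big|-1\big\}.
$$
The second of these bounds also holds for $v'=v$. Consequently
$$
\sum_{v',k'}e^{-|x_{v,k}-x_{v',k'}|^2/4}\le C+C\sum_{m\ge0}2^me^{-(m+1)^2/8}\le C,
$$
and (5) gives $\sum_{v,k}\theta_{v,k}^2\le C\epsilon^2\rho$.

Discard each leaf for which $\hat z_v$ is not good for $\psi'$, or for which some $\theta_{v,k}$ exceeds $1/2$. At most $\epsilon2^n+C\epsilon^2\rho\le C\epsilon2^n$ leaves are discarded.

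A leaf spends at least the width of each shell inside that shell. So for a remaining leaf,
$$
\int\|Dh(\gamma_v(t))\|\,dt\le\sum_k\theta_{v,k}+\tfrac12(|\gamma_v|-L).
$$
By (1), its length under $\psi'$ is at least $L+\tfrac34(|\gamma_v|-L)-\epsilon L/8$. Subtracting, we find $\mathcal L_M(\gamma_v)\ge(1-\epsilon)L-\sum_k\theta_{v,k}$. Summing over the remaining leaves and using Cauchy–Schwarz,
$$
\mathcal L_M(\gamma)\ge(1-C\epsilon)2^nL-C\epsilon\sqrt\rho\,\sqrt{2^n(L+1)}\ge(1-C\epsilon)\rho .\qquad∎
$$

## D Construction of shortcuts

### D.1 The shortest of many paths

We prove Lemma 3 by a change of measure and a second moment calculation. Let $B_j=UU^*$, where $U$ is the operator (6) for $\gamma_j$ with $u=\dot\gamma_j$. By (4) and (6), for a universal $b$,
$$
\operatorname{tr}B_j=|\gamma_j|,\qquad\|B_j\|\le b,\qquad cT\le\operatorname{tr}B_j^2\le2bT,\qquad\operatorname{tr}B_jB_k\le4c_1T\quad(j\ne k).
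$$
The lower bound on $\operatorname{tr}B_j^2$ comes from pairs of points within $1/4$ of each other on the longer segment of $\gamma_j$.

Define $\beta$ by $2bMT\beta^2=\ln n$. For small $c_1$ we have $\beta b\le1/2$. Put
$$
Q_j=\int|J\dot\gamma_j|^2\,dt,\qquad Z_j=\frac{e^{-\beta MQ_j/2}}{\mathbb Ee^{-\beta MQ_j/2}},\qquad Z=\frac1n\sum_jZ_j .
$$
Under the density $Z_j$, each $f^i$ has covariance operator $(I+\beta B_j)^{-1}$. Since $\mathcal L_M(\gamma_j)\le(|\gamma_j|+Q_j)/2$,
$$
\mathbb E[Z_j\mathcal L_M(\gamma_j)]\le\tfrac12|\gamma_j|+\tfrac12\operatorname{tr}B_j(I+\beta B_j)^{-1}\le|\gamma_j|-c\beta T .
$$
Thus $F=\min_j\mathcal L_M(\gamma_j)$ satisfies $\mathbb E[ZF]\le\max_j|\gamma_j|-c\beta T$.

Put $P_j=\beta B_j(I+\beta B_j)^{-1}$. Then $0\le P_j\le\beta B_j$ and $\|P_j\|\le1/2$, and
$$
I+\beta B_j+\beta B_k=(I+\beta B_j)(I-P_jP_k)(I+\beta B_k).
$$
Gaussian integration gives
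$$
\mathbb EZ_jZ_k=\det(I-P_jP_k)^{-M/2}\le\exp(M\beta^2\operatorname{tr}B_jB_k).
$$
The diagonal terms are at most $n$. By Jensen's inequality,
$$
\mathbb EZ\ln Z\le\ln\mathbb EZ^2\le\ln2+4c_1M\beta^2T .
$$

Use the entropy inequality $\mathbb E[ZG]\le\mathbb EZ\ln Z+\ln\mathbb Ee^G$ with $G=s(\mathbb EF-F)$. Bounding the last term by (G1) and optimizing over $s>0$, we obtain
$$
\mathbb EF-\mathbb E[ZF]\le C\sqrt{T/M}+C\sqrt{c_1}\,\beta T .
$$
Now $\beta T=\sqrt{T\ln n/(2bM)}$. When $c_1$ is small and $\ln n$ is large, this error is at most half of the gain $c\beta T$. ∎

### D.2 Bent paths

We prove Lemma 4. We will choose large universal constants $w$, then an integer $a$, then $C_1$. By volume, the ball of radius $aw$ in $\mathbb R^{K-1}$ contains $n=a^{K-1}$ points at mutual distances at least $w$. For each such point $v$, take the path
$$
\gamma_v(s)=(s,\,p(s)v),\qquad p(s)=1-|1-2s/T|,\qquad0\le s\le T,
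$$
here parametrized by its first coordinate. For $C_1\ge2aw$ these are graphs, and $|\gamma_v|\le T+2a^2w^2/T$.

For $v\ne v'$, the quantity $|\gamma_v(s)-\gamma_{v'}(t)|^2$ is at least $(s-t)^2$. As the slopes are at most one, it is also at least $p(s)^2w^2/2$. The overlap integral in Lemma 3 is therefore at most
$$
2\iint e^{-(s-t)^2/4-p(s)^2w^2/16}\,ds\,dt\le CT/w .
$$
Choose $w$ to make this at most $c_1T$, and $a$ to make $\ln n$ large enough for Lemma 3. The condition $\ln n\le c_1MT$ holds for large $C_1$, because $M\ge K$. Lemma 3 gives
$$
\mathbb E\min_v\mathcal L_M(\gamma_v)\le T+\frac{2a^2w^2}T-c\sqrt{\frac{TK}M}.
$$
Since $T^{3/2}\sqrt{K/M}\ge C_1^{3/2}$, the last term is at least twice the middle one when $C_1$ is large. Finally, $T\le2T_0$ gives $\sqrt{TK/M}\ge c(K/M)^{2/3}T$. ∎

## E All well separated pairs

### E.1 The upper bound on the error

We prove Proposition 6. It suffices to take $\epsilon\le1/8$ and obtain relative error $C\epsilon$. The hypothesis makes both $M\epsilon^{3/2}/K$ and $MR\epsilon^2/S$ large. Hence union bounds over $e^{CS}$ events only change the constant in the exponent. Fix a 1-net in $\Omega$ with at most $e^{2S}$ points.

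**The case $R\le1/\epsilon$.** Since $K\ln2R\le2S$, we may apply Lemma 1 with $L=R$ around every net point. Write $|x-y|=k\rho$, with $k$ an integer and $R\le\rho\le2R$. The segment from $x$ to $y$ splits into $k$ pieces, each of projected length at most $(1+\epsilon)\rho$ by (1).

Any path in $\Omega$ from $x$ to $y$ contains $k$ successive pieces, each stopped on first reaching distance $\rho$ from its start. By (1), each has projected length at least $(1-\epsilon)\rho$.

**The case $R>1/\epsilon$.** Apply Lemma 2 around every net point, for each integer $\rho$ between $R-1$ and $\Lambda\sqrt K$. Taking $\rho=\lfloor|x-y|\rfloor$ gives $d_M(x,y)\ge(1-C\epsilon)|x-y|$.

By (G1), the segments between net points $x',y'$ with $|x'-y'|\ge R-2$ all have projected length at most $(1+\epsilon)|x'-y'|$, with the required probability. By (G4) with $t=MR\epsilon^2$, every point of $\Omega$ is joined to a nearest net point at cost at most $1+C\epsilon\sqrt R\le C\epsilon R$. Concatenating three segments gives $d_M(x,y)\le(1+C\epsilon)|x-y|$. ∎

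### E.2 A shortened pair

We prove Proposition 7. Put $\epsilon_1=(K/M)^{2/3}$ and $\epsilon_2=\sqrt{S/(MR)}$. We use two constructions.

**Parallel segments.** Suppose that $M\ge M_1$, a large universal constant. For a large constant $w$, a maximal $w$-separated subset of $[0,\Lambda]^{K-1}$ has at least $(c\Lambda\sqrt K/w)^{K-1}\ge e^{S/4}$ points, by volume. Keep
$$
n=\big\lfloor\exp\min\{S/4,\ c_1MR\}\big\rfloor
$$
of these points $v$, and take the segments from $(0,v)$ to $(R,v)$. Their overlap integrals are at most $CRe^{-w^2/2}$, so Lemma 3 applies with $T=R$. By (G1), one segment is shortened by a fraction $c\min\{1,\epsilon_2\}$, with probability at least $1-e^{-c\min\{S,MR\}}$.

**Repeated detours.** Suppose that $M\ge K$ and $\Lambda\ge T_0$. Divide the central axis of $\Omega$ in direction $e_1$ into equal parts of length $T\in[T_0,2T_0]$. Use the family of Lemma 4 on each part. All concatenations are graphs, and they stay within $T/2$ of the axis, hence in $\Omega$. By Lemma 4 and (G1), the distance between the ends of the axis is shortened by a fraction $c\epsilon_1$, with probability at least $1-e^{-cM\Lambda\epsilon_1^2}$.

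**Choosing a construction.** If $M<K$, use Lemma 5. If $K\le M<M_1$, then $T_0$ and $1/\epsilon_1$ are bounded, and the detours suffice for large $\Lambda$.

Now let $M\ge\max\{K,M_1\}$. If $\epsilon_2\ge\epsilon_1/\sqrt{C_1}$, use the parallel segments. Otherwise $MR\epsilon_1^2>C_1S\ge C_1K$. This gives $\Lambda\ge R>T_0$ and $M\Lambda\epsilon_1^2\ge S$, so the detours apply.

When $\epsilon_*(M)\le c$, we have $M\ge\max\{K,M_1\}$ and $MR\ge S$. Both failure probabilities are then at most $e^{-cS}$. ∎

## F Infinite volume

We prove Theorem 2. In Sections F.1 and F.2 only, constants may depend on $K$ and $M$.

### F.1 The limit

Let $\bar d$ be the distance defined using all paths in $\mathbb R^K$. The field is stationary, isotropic and mixing, and $\mathbb E\bar d(0,y)\le|y|$. Kingman's subadditive ergodic theorem gives
$$
\frac{\bar d(0,y)}{|y|}\to\mu_{M,K}=\inf_{r>0}\frac{\mathbb E\bar d(0,re_1)}r\quad\text{in }L^1\text{ as }|y|\to\infty .
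$$

Fix $\eta>0$. By monotone convergence, there are $r$ and $w$ such that the distance from $0$ to $re_1$ within $\mathbb B(0,w)$ has mean at most $(\mu_{M,K}+\eta)r$. For fixed $x,y\in(0,1)^K$, place copies of this ball along the segment from $\Lambda x$ to $\Lambda y$. They lie in $\Omega$ for large $\Lambda$, so
$$
\limsup_{\Lambda\to\infty}\Lambda^{-1}\mathbb Ed_M(\Lambda x,\Lambda y)\le(\mu_{M,K}+\eta)|x-y| .
$$
Since $d_M\ge\bar d$, it follows that $\Lambda^{-1}d_M(\Lambda x,\Lambda y)\to\mu_{M,K}|x-y|$ in $L^1$.

By (G1), with probability tending to one, every segment between two points of a 1-net of $\Omega$ has projected length at most its Euclidean length plus $\Lambda^{2/3}$. By (G4), $\sup_\Omega\|J\|\le C\sqrt{\ln\Lambda}$ with probability tending to one. Thus $d_M(x,y)\le|x-y|+o(\Lambda)$ uniformly. Approximating all points by an arbitrarily fine finite grid in $(0,1)^K$, scaled by $\Lambda$, now proves (2).

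For $M<K$, Lemma 5 and (2) imply $\mu_{M,K}=0$.

### F.2 Positivity

For $M\ge K$ we have $\mathcal L_M\ge\sqrt{K/M}\,\mathcal L_K$, so it suffices to treat $M=K$. Fix a small $\delta>0$, and a $\delta$-net $\mathcal N$ of the unit sphere with at most $C\delta^{1-K}$ points.

Let $\gamma$ join $0$ to a point $y$ with $|y|>n$. Start with $x_0=z_0=0$. For $0\le j<n$, let $x_{j+1}$ be the last point of $\gamma$ in $\mathbb B(z_j,1)$. It lies on the boundary, since $|y-z_j|>1$. Choose $z_{j+1}\in z_j+\mathcal N$ within $\delta$ of it.

The points $x_j$ occur in order along $\gamma$. The last-exit rule gives $|z_k-z_j|\ge1-\delta\ge1/2$ for $k>j$. There are at most $(C\delta^{1-K})^n$ possible sequences $(z_j)$. Moreover,
$$
\sum_{j<n}|\psi_K(z_{j+1})-\psi_K(z_j)|\le\mathcal L_K(\gamma)+2\delta\Sigma,\qquad\Sigma=\sum_{j\le n}\sup_{\mathbb B(z_j,1)}\|J\|. \tag{7}
$$

Fix one such separated sequence. Then $\mathbb E\Sigma\le Cn$ by (G4). By (5), $\Sigma$ satisfies the hypothesis of (G1) with $a=C\sqrt n$. Hence $\mathbb P[\Sigma>bn]\le e^{-cb^2n}$ for large $b$.

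For $1/2$-separated points in $\mathbb R^K$, the matrix $(e^{-|z_j-z_k|^2/2})$ has least eigenvalue at least a positive constant depending only on $K$ (Wendland, 2005, Chapter 12). So the conditional density of $(\psi_K(z_1),\dots,\psi_K(z_n))$, given $\psi_K(z_0)$, is at most $C^n$. The same bound holds for the $n$ increments, since passing to increments preserves volume.

The set $\{(u_j)\in(\mathbb R^K)^n:\sum|u_j|\le sn\}$ has volume at most $e^n(\int e^{-|u|/s}du)^n\le(Cs)^{Kn}$. If $\mathcal L_K(\gamma)\le\delta n$ and $\Sigma\le bn$, the left side of (7) is at most $3b\delta n$. A union bound therefore gives
$$
\mathbb P[\bar d(0,y)<\delta n]\le(C\delta^{1-K})^n\big[e^{-cb^2n}+(Cb\delta)^{Kn}\big].
$$
With $b=\delta^{-1/(2K)}$ and $\delta$ small, the right side is at most $(C\sqrt\delta)^n\le e^{-n}$. Hence $\mu_{K,K}\ge\delta>0$.

### F.3 The size of the shortening

Lemma 4 and the formula for $\mu_{M,K}$ as an infimum give the lower bound in (3). For the upper bound, put $\epsilon=C(K/M)^{2/3}$. If $\epsilon\le1/8$, apply Lemma 2 and let $\rho\to\infty$. Otherwise the bound follows from $\mu_{M,K}\ge0$. ∎
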